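\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem*{AssumptionD}{Assumption D}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf A Fourth-Moment Proof of Asymptotic Normality for the
Generalized Mundlak Estimator under Network Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of asymptotic normality for the
\textit{GME-GNN} estimator of Fu, Wang and Zhang (2026). The existing route
establishes $\psi$-dependence and then invokes a network central limit theorem
proved by Stein's method. We instead apply Lyapunov's theorem to the independent
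groups, which requires only a fourth-moment bound, and we remove the first-stage
error with one algebraic identity. The theorem as originally printed is false.
We correct its normalization and supply a missing two-part condition on
within-group dependence. Two counterexamples show that neither part can be
omitted.
\end{abstract}

\section{Introduction}

Observational data often come in groups whose unobserved features affect both
treatments and outcomes. Mundlak (1978) controlled for these features with group
averages, and Arkhangelsky and Imbens (2024) justified this nonparametrically by
sufficiency. Fu, Wang and Zhang (2026), hereafter FWZ, allowed the units of a
group to interact through a network. Their main result, Theorem 2, asserts that a
doubly robust estimator fitted by graph neural networks (\textit{GNNs}) is
asymptotically normal when both the number and the size of the groups grow.

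The closest earlier work is Leung and Loupos (2022), which treated a single
network. It showed that the scores are $\psi$-dependent and applied the central
limit theorem of Kojevnikov, Marmer and Song (2021), whose proof uses Stein's
method. FWZ outlined the same route without printing a proof, and Wu and Xiao
(2026) followed it for mediation effects. Arguments based on independent groups
are simpler but have restricted the group size. Liu (2026) kept it bounded, and
Theorem 2 of Hansen and Lee (2019) requires a common group size to be of smaller
order than the number of groups.

This paper gives a group-level proof with no such restriction. Since the number
of groups diverges, no individual group sum needs to be nearly normal. It is
enough to bound its fourth moment. If the exposure mapping is correctly
specified, conditioning on the treatments makes the scores independent, and the
bound is immediate. Otherwise it follows from one count of quadruples. The only
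central limit theorem we use is Lyapunov's.

The statement of FWZ cannot be proved literally, because it is false. Besides two
slips of normalization, its hypotheses allow arbitrary dependence among the
treatments of a group. We prove its conclusion, correctly normalized, under part
of its hypotheses together with Assumption D below. Section 4 shows that the
conclusion fails if either part of Assumption D is deleted, even when every
hypothesis of FWZ holds.

Several devices are borrowed. The sufficiency argument is that of Arkhangelsky
and Imbens (2024). Farrell (2015) conditioned on treatments to bound a remainder
term. Cancellation of first-order terms by score equations appears in Robins et
al.\ (2007) and van der Laan et al.\ (2024). Janson (1988a) used cumulants for
locally dependent sums, and Doukhan and Louhichi (1999) bounded moments by
splitting indices at their largest gap. Our count of quadruples adapts one in
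Kojevnikov et al.\ (2021).

\section{Model Specification}

\subsection{Set up}

Group $g\in\{1,\dots,M\}$ has a set $\cN_g$ of $N_g$ units, a latent label $L_g$,
treatments $W_g\in\{0,1\}^{N_g}$, covariates $X_g$ and an undirected network
$A_g$. Write $\ell(i,j)$ for path distance and $\cN(i,r)=\{j:\ell(i,j)\le r\}$.
A known statistic $S$ defines the balancing statistic
$\bar S_g=S(W_g,X_g,A_g)/N_g$. Put $\cC_g=(X_g,A_g,\bar S_g)$ and
$\cC=(\cC_1,\dots,\cC_M)$. For $i\in\cN_g$, the potential outcomes, observed
outcome and exposure are
\[
Y_i(w)=m_g(i,w,X_g,A_g,\varepsilon_i),\qquad Y_i=Y_i(W_g),\qquad
T_i=f_g(i,W_g,A_g).
\]
This is model (2) of FWZ, with its group averages absorbed into the function
$m_g$. We write $\zeta_i=(W_i,\varepsilon_i)$ for the treatment and error of
unit $i$.

Fix exposure levels $t\ne t'$, let $u$ stand for either one, and put
$D_{iu}=\mathbf 1\{T_i=u\}$. Limits are taken as $M\to\infty$ and
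$n=\min_gN_g\to\infty$. Bounds and limits in the assumptions are uniform over
groups, and hold almost surely unless written with $o_p$. The letter $C$ denotes
a constant that may change between occurrences. Assumptions 1--8 keep the
numbering of FWZ, but we state only the parts that we use.

\subsection{Identification}

\begin{Assumption}[Grouped sampling]
The groups are independent.
\end{Assumption}

They therefore remain independent given $\cC$.

\begin{Assumption}[Unconfoundedness]
The array $\mathcal Y_g=(Y_i(w))_{i\in\cN_g,\,w}$ is independent of $W_g$ given
$(X_g,A_g,L_g)$.
\end{Assumption}

FWZ display this for a generic $i$ and $w$. We read it jointly, as in Leung and
Loupos (2022) and Liu (2026).

\begin{Assumption}[Approximate neighborhood interference]
For $i\in\cN_g$ and $r\ge0$, some function $Y_i^{(r)}$ of $\cC_g$ and
$(\zeta_j)_{j\in\cN(i,r)}$ satisfies
$\E[\,|Y_i-Y_i^{(r)}|\mid\cC]\le\gamma_g(r)$.
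\end{Assumption}

\begin{Assumption}[Exponential family]
Given $L_g=l$, the density of $(W_g,X_g,A_g)$ is
$h(w,x,a)\exp\{\beta(l)^\top S(w,x,a)+\beta_0(l)\}$.
\end{Assumption}

The identification theorem of FWZ follows directly.

\begin{Theorem}\label{th1}
Under Assumptions 2 and 4, $W_g\perp\mathcal Y_g\mid\cC_g$.
\end{Theorem}

\begin{proof}
Given $(X_g,A_g,L_g,\mathcal Y_g)$, the probability of $W_g=w$ is proportional to
$h(w,X_g,A_g)\exp\{\beta(L_g)^\top S(w,X_g,A_g)\}$. Conditioning also on
$\bar S_g$ restricts $w$ to a level set of $S$, on which the exponential factor
is constant and cancels. The resulting law depends only on $\cC_g$.
\end{proof}

Define $\pi_{iu}=\Prob(T_i=u\mid\cC)$ and $\mu_{iu}=\E[Y_i\mid T_i=u,\cC]$. For a
known set $\mathbb B$ and $i\in\cN_g$, let $B_i=\mathbf 1\{\cC_g\in\mathbb B\}$.
Any term multiplied by $B_i=0$ is taken to be zero.

\begin{Assumption}[Overlap]
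$\Prob(B_i=1)\ge1/C$, and there is a constant $\eta>0$ with
$\eta<\pi_{iu}<1-\eta$ whenever $B_i=1$.
\end{Assumption}

For an array $f=(f_i)$, write
\[
\av f=\frac1M\sum_{g=1}^M\frac1{N_g}\sum_{i\in\cN_g}B_if_i,\qquad
\|f\|=\av{f^2}^{1/2},\qquad \bar B=\av 1.
\]
The estimand is $\tilde\tau=\av{\mu_t-\mu_{t'}}/\bar B$.

The exposure mapping is \emph{correctly specified} if $Y_i(w)$ depends on $w$
only through $f_g(i,w,A_g)$. Then the variables $Y_i(u)$ in the estimand of FWZ
are well defined, and Theorem~\ref{th1} gives $\mu_{iu}=\E[Y_i(u)\mid\cC]$. So
$\tilde\tau$ is their $\tilde\tau_{(t,t')}$ when the groups have a common size,
as their rate $\sqrt{MN_g}$ presumes. We also allow unequal sizes and
misspecified mappings.

\subsection{Estimation}

Given estimates $\hat\pi_{iu}$ and $\hat\mu_{iu}$, put $q_{iu}=1/\pi_{iu}$ and
$\hat q_{iu}=1/\hat\pi_{iu}$. The estimator is
\[
\hat\tau=\frac{F_t(\hat\mu_t,\hat q_t)-F_{t'}(\hat\mu_{t'},\hat q_{t'})}{\bar B},
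\qquad F_u(m,r)=\av{m+rD_u(Y-m)}.
\]
FWZ omit the divisor $\bar B$ here, although it appears in their variance.
Without it the estimator targets $\bar B\tilde\tau$.

\subsection{Graph Neural Networks}

FWZ define $\hat\pi_u$ and $\hat\mu_u$ by minimizing, within each group, the
logistic loss for $D_{iu}$ and the squared loss for $Y_i$ among units with
$D_{iu}=1$. The minimum is over all $L$-layer message-passing networks with
arbitrary layer maps.

Say that two units of a group share a \emph{cell} if every such network gives
them the same output. The cells depend only on $\cC_g$; they are the
color-refinement classes of Morris et al.\ (2019). Finitely many networks can be
run side by side and followed by any map, so the possible outputs are exactly the
arrays that are constant on cells. Both minimizations therefore separate over
cells. In each cell, $\hat\pi_u$ is the frequency of exposure $u$, and
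$\hat\mu_u$ is the mean outcome at that exposure. Since $B_i$ is constant on
cells, whenever $\hat\pi_u>0$ on the overlap set we obtain
\begin{equation}\label{normal}
\av{a(1-\hat q_uD_u)}=\av{bD_u(Y-\hat\mu_u)}=0
\quad\text{for all cell-constant }a,b.
\end{equation}
The same holds for a unit-specific overlap indicator, provided that it is an
input of the network. Corollary~\ref{cor} treats restricted architectures and
other learners.

\section{Asymptotic Theory}

Define the scores, the group sums and the asymptotic variance by
\begin{gather*}
\xi_i=B_i\{q_{it}D_{it}(Y_i-\mu_{it})-q_{it'}D_{it'}(Y_i-\mu_{it'})\},\\
Z_g=\frac{\sqrt n}{N_g}\sum_{i\in\cN_g}\xi_i,\qquad
\sigma^2=\frac1{M\bar B^2}\sum_{g=1}^M\operatorname{Var}(Z_g\mid\cC).
\end{gather*}
The score $\xi_i$ is the variable $B_i\varphi_{t,t'}(i)$ of FWZ, centered given
$\cC$. Hence $\sigma^2$ is their variance when $N_g=n$ for all $g$.

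\begin{Assumption}[Moments]
(a) $\E[\,|Y_i(w)|^p\mid\cC]\le C$ for some $p>4$ and all $i,w$.
(b) $\hat\pi_{iu}>\eta/2$ whenever $B_i=1$.
(c) $\liminf\sigma^2>0$.
\end{Assumption}

By Theorem~\ref{th1}, part (a) gives $\E[\,|Y_i|^p\mid\cC,W_g]\le C$, and so
$|\mu_{iu}|\le C$ whenever $B_i=1$.

\begin{Assumption}[GNN rates]
$\|\hat\pi_u-\pi_u\|$ and $\|\hat\mu_u-\mu_u\|$ are $o_p(1)$, and their product
is $o_p((Mn)^{-1/2})$.
\end{Assumption}

For a radius $v_g$, let $H_{ij}=\cN(i,v_g)\setminus\cN(j,\ell(i,j)-1)$. Let
$\delta_g(s;k)$ be the average of $|\{j:\ell(i,j)=s\}|^k$ over $i\in\cN_g$, and put
\[
c_g(s)=\inf_{\alpha>1}\Bigl(\frac1{N_g}\sum_{i\in\cN_g}
\max_{j:\ell(i,j)=s}|H_{ij}|^{2\alpha}\Bigr)^{1/\alpha}
\delta_g\Bigl(s;\frac{\alpha}{\alpha-1}\Bigr)^{1-1/\alpha}.
\]
This is $c_g(s,v_g;2)$ in FWZ. By H\"older's inequality,
\begin{equation}\label{holder}
\sum_{i,j\in\cN_g:\ \ell(i,j)=s}|H_{ij}|^2\le N_g\,c_g(s).
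\end{equation}

\begin{Assumption}[Weak dependence]
(a) The $\varepsilon_i$ are independent given $\cC$.
(b) For $i\in\cN_g$ and $r\ge0$, some $\{0,1\}$-valued function $D_{iu}^{(r)}$ of
$\cC_g$ and $(\zeta_j)_{j\in\cN(i,r)}$ satisfies
$\Prob(D_{iu}\ne D_{iu}^{(r)}\mid\cC)\le\eta_g(r)$.
(c) With $\psi_g(s)=\gamma_g(s/4)+\eta_g(s/4)$, the radii $v_g$ can be chosen so that
\[
N_g^{3/2}\psi_g(v_g)^{1-1/p}\to0,\qquad
\frac1{N_g}\sum_{s\ge1}c_g(s)\psi_g(s)^{1-4/p}=O(1).
\]
\end{Assumption}

Part (c) is weaker than Assumption 8(d) of FWZ, which requires the second
expression to vanish and imposes two further conditions. We drop one of these,
the case $k=1$. The other is a summability condition meant for linearization,
and part (a) of the next assumption replaces it.

\begin{AssumptionD}[Within-group dependence]
(a) For each of the arrays $U_i=B_i(D_{iu}-\pi_{iu})$ and
$U_i=B_iD_{iu}(Y_i-\mu_{iu})$, the sums
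$\rho_i=\sum_{j\in\cN_g}|\operatorname{Cov}(U_i,U_j\mid\cC)|$ satisfy
$N_g^{-1}\sum_{i\in\cN_g}\rho_i^2=O(1)$.
(b) Either (i) the exposure mapping is correctly specified, or (ii) the $\zeta_i$
are independent given $\cC$.
\end{AssumptionD}

Part (a) concerns only second moments, and a primitive condition for it is given
at the end of this section. Both alternatives in (b) are implicit in FWZ. Their
notation $Y_i(t)$ presumes (i), and (ii) is what lets local approximation yield
$\psi$-dependence in their Lemma 2. We need only one of the two. Case (i) matters
when $\bar S_g$ contains the treated share, because independent treatments with
a known sum are degenerate. In case (ii) the form of $\zeta_i$ plays no role, so
other independent inputs, such as the selection and outcome shocks of Leung and
Loupos (2022), may take its place.

\begin{Lemma}[Linearization]\label{lin}
Under Assumptions 1--7 and D(a),
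$F_u(\hat\mu_u,\hat q_u)=F_u(\mu_u,q_u)+o_p((Mn)^{-1/2})$.
\end{Lemma}

\begin{proof}
Drop the index $u$. For any arrays,
\begin{equation}\label{id}
F(m+a,r+b)-F(m,r)=\av{a(1-rD)}+\av{bD(Y-m)}-\av{abD}.
\end{equation}
Let $\bar\mu$ and $\bar q$ be the cell averages of $\mu$ and $q$. We use
\eqref{id} twice, moving to $(\bar\mu,\bar q)$ first from $(\hat\mu,\hat q)$ and
then from $(\mu,q)$. Cell averaging is an orthogonal projection that fixes
$\hat\mu$ and $\hat q$. In both moves, therefore,
\[
\|a\|\le\|\hat\mu-\mu\|,\qquad
\|b\|\le\|\hat q-q\|\le2\eta^{-2}\|\hat\pi-\pi\|,
\]
and $|\av{abD}|\le\|a\|\,\|b\|=o_p((Mn)^{-1/2})$ by Assumption 7.

In the first move the linear terms vanish by \eqref{normal}. In the second, each
linear term is $\av{cU}$, where $U$ is one of the conditionally centered arrays
in D(a) and $c$ is $-aq$ or $b$. The array $c$ is $\cC$-measurable and bounded,
with $\|c\|=o_p(1)$. Independence of the groups and $n\le N_g$ give
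\begin{equation}\label{var}
Mn\,\E[\av{cU}^2\mid\cC]\le C\av{|c|\rho}\le C\|c\|\,\|\rho\|=o_p(1).
\end{equation}
The conditional Chebyshev inequality completes the proof.
\end{proof}

\begin{Lemma}[Fourth moments]\label{four}
Under Assumptions 1--6, 8 and D, there are variables $Z_g'$, independent and
centered given $\cC$, such that, uniformly in $g$,
\[
\E[(Z_g-Z_g')^2\mid\cC]\to0,\qquad \E[(Z_g')^4\mid\cC]=O(1).
\]
\end{Lemma}

\begin{proof}
All expectations and $L^k$ norms $\|\cdot\|_k$ are conditional on $\cC$.

\emph{Case (i).} Condition also on $W_g$. By Theorem~\ref{th1} and Assumption
8(a), the $\xi_i$ are then independent and centered, with bounded fourth moments.
Hence $\E(\sum_{i\in\cN_g}\xi_i)^4\le CN_g^2$, and we take $Z_g'=Z_g$.

\emph{Case (ii).} Let $\E_{i,r}$ denote expectation given
$(\zeta_j)_{j\in\cN(i,r)}$, and put
$\theta(r)=\min\{1,\gamma_g(r)+\eta_g(r)\}$. We first show that
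\begin{equation}\label{local}
\|\xi_i-\E_{i,r}\xi_i\|_k\le C\theta(r)^{1/k-1/p}\qquad(1\le k\le p).
\end{equation}
Since $\E_{i,r}$ is a contraction, $\|V-\E_{i,r}V\|_k\le2\|V-V'\|_k$ for any
function $V'$ of $(\zeta_j)_{j\in\cN(i,r)}$. By Assumption 3, $Y_i-\E_{i,r}Y_i$
thus has $L^1$ norm at most $C\theta(r)$, and its $L^p$ norm is bounded. Now take
$V=D_{iu}(Y_i-\mu_{iu})$ and $V'=D_{iu}^{(r)}(\E_{i,r}Y_i-\mu_{iu})$. Then
\[
|V-V'|\le|Y_i-\E_{i,r}Y_i|+\mathbf 1\{D_{iu}\ne D_{iu}^{(r)}\}\,|Y_i-\mu_{iu}|.
\]
Both terms have $L^k$ norm at most $C\theta(r)^{1/k-1/p}$, the first by
interpolation and the second by H\"older's inequality and Assumption 8(b). This
proves \eqref{local}.

Write $v=v_g$, let $\xi_i'=\E_{i,v/4}\xi_i$, and set
$Z_g'=\sqrt n\,N_g^{-1}\sum_{i\in\cN_g}\xi_i'$. Because
$1-2/p\ge\frac23(1-1/p)$, the triangle inequality gives
\[
\|Z_g-Z_g'\|_2^2\le CN_g\,\theta(v/4)^{1-2/p}
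\le C\{N_g^{3/2}\psi_g(v)^{1-1/p}\}^{2/3}\to0.
\]
By D(a), $\E Z_g^2=O(1)$, and so $\E(Z_g')^2=O(1)$. Next,
\begin{equation}\label{cum}
\E(Z_g')^4=3\{\E(Z_g')^2\}^2+\frac{n^2}{N_g^4}
\sum_{i_1,\dots,i_4\in\cN_g}\kappa(\xi_{i_1}',\dots,\xi_{i_4}'),
\end{equation}
where the cumulant $\kappa$ of four centered variables is the mean of their
product minus the three products of paired covariances. It is symmetric and
multilinear, and it vanishes if the variables split into two independent nonempty
sets. H\"older's inequality gives
\begin{equation}\label{kap}
|\kappa(V_1,\dots,V_4)|\le4\|V_1\|_{p/(p-3)}\|V_2\|_p\|V_3\|_p\|V_4\|_p.
\end{equation}

A quadruple that meets two components of the network contributes zero. For any
other quadruple, take a minimum spanning tree of its four entries under $\ell$,
and delete a longest edge $ij$, of length $s$. The two remaining parts are at
distance exactly $s$, by minimality. If $s=0$, the entries coincide, and these
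quadruples contribute at most $CN_g$ to the sum in \eqref{cum}. If $s>v/2$, the
two parts depend on disjoint inputs, so $\kappa=0$.

Suppose that $1\le s\le v/2$. For each entry $e$ in turn, replace $\xi_e'$ by
$\E_{e,s/4}\xi_e$. The difference is $\E_{e,v/4}(\xi_e-\E_{e,s/4}\xi_e)$, so by
\eqref{local} and \eqref{kap} each replacement changes $\kappa$ by at most
$C\psi_g(s)^{1-4/p}$. After all four replacements the two parts are independent.
Hence $|\kappa|\le C\psi_g(s)^{1-4/p}$.

It remains to count these quadruples. An entry in the part of $i$ is within
$2s\le v$ of $i$ and at least $s$ from $j$, so it lies in $H_{ij}$. Likewise, an
entry in the part of $j$ lies in $H_{ji}$. There are $12$ ways to position $i$
and $j$, so by \eqref{holder} the number of quadruples is at most
\[
12\sum_{i,j:\ \ell(i,j)=s}(|H_{ij}|+|H_{ji}|)^2\le48N_g\,c_g(s).
\]
The last term of \eqref{cum} is therefore at most
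$CN_g^{-1}\{1+\sum_{s\ge1}c_g(s)\psi_g(s)^{1-4/p}\}=O(1)$.
\end{proof}

\begin{Theorem}\label{th2}
Under Assumptions 1--8 and D,
\[
\sigma^{-1}\sqrt{Mn}\,(\hat\tau-\tilde\tau)\stackrel{d}{\to}\mathrm N(0,1).
\]
\end{Theorem}

\begin{proof}
By Lemma~\ref{lin},
\[
\bar B\sqrt{Mn}\,(\hat\tau-\tilde\tau)=M^{-1/2}\sum_gZ_g+o_p(1).
\]
The leading term has conditional standard deviation $\bar B\sigma$. This is
bounded away from zero with probability tending to one, by Assumption 6(c) and
because $\bar B$ has mean at least $1/C$ and variance at most $1/M$. By
Lemma~\ref{four} and independence of the groups, replacing each $Z_g$ by $Z_g'$
changes the leading term by $o(1)$ in conditional $L^2$. It therefore changes the
standard deviation by $o(1)$, and
\[
\frac{\sum_g\E[(Z_g')^4\mid\cC]}{\bigl(\sum_g\E[(Z_g')^2\mid\cC]\bigr)^2}=O_p(1/M).
\]
Lyapunov's theorem (Billingsley 1995, Theorem 27.3) states that standardized sums
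of independent centered variables converge to $\mathrm N(0,1)$ when this ratio
tends to zero. Apply it given $\cC$, along subsequences on which the ratio tends
to zero almost surely. Bounded convergence removes the conditioning, and
Slutsky's lemma gives the result.
\end{proof}

FWZ print $\sigma^{-1/2}$, but rescaling the outcomes shows that the exponent
must be $-1$. In case (i), the proof does not use Assumptions 3, 8(b) or 8(c).
Moreover, conditioning on $W_g$ shows that the second array in D(a) is then
uncorrelated, so D(a) restricts only the exposures. If in addition the
\textit{GNN} class contains $\mu_t$ and $\mu_{t'}$, then $\bar\mu=\mu$ in
Lemma~\ref{lin}, and D(a) is not needed at all.

\begin{Corollary}\label{cor}
Theorem~\ref{th2} also holds for any other first-stage estimators such that, for
$u=t,t'$,
\begin{equation}\label{equi}
\av{(\hat\mu_u-\mu_u)(1-q_uD_u)}+\av{(\hat q_u-q_u)D_u(Y-\mu_u)}=o_p((Mn)^{-1/2}).
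\end{equation}
This condition holds if $|\hat\mu_{iu}|\le C$ and the estimators are cross-fitted
over a fixed number of folds of groups.
\end{Corollary}

\begin{proof}
By \eqref{id} and Assumption 7, \eqref{equi} is equivalent to the conclusion of
Lemma~\ref{lin}, which is the only place where the first stage enters. Under
cross-fitting, apply \eqref{var} to each fold, conditionally on $\cC$ and the
other folds.
\end{proof}

Finally, in case (ii), D(a) follows from
\[
\sum_{s\ge1}\delta_g(s;2)^{1/2}
\bigl\{\gamma_g(\tfrac{s-1}2)+\eta_g(\tfrac{s-1}2)\bigr\}^{1-2/p}=O(1).
\]
Indeed, the proof of \eqref{local} applies to both arrays $U$. If
$\ell(i,j)=s\ge1$, the neighborhoods of radius $r=(s-1)/2$ are disjoint. Taking
$1/k=1-1/p$ gives $|\operatorname{Cov}(U_i,U_j\mid\cC)|\le C\theta(r)^{1-2/p}$,
and Minkowski's inequality gives D(a). The display is the last condition in
Assumption 8(d) of FWZ, with $\eta_g$ included and $s/2$ lowered to $(s-1)/2$.
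Here and below we read their undefined symbol $\sigma_g^2(s;2)$ as
$\delta_g(s;2)$.

\section{Counterexamples}

We give two designs that satisfy all of Assumptions 1--8 of FWZ and use their
\textit{GNN} estimators. Each violates just one part of Assumption D.

\subsection{Design}

The groups are i.i.d., with size $n$, a single label and $X_i=0$. Let $T_i=W_i$,
$(t,t')=(1,0)$ and $e_i=2W_i-1$. The network is fixed and regular, and its
components have at most six units. Exactly half of each group is treated, and
each unit is treated with probability $1/2$. Outcomes are
$Y_i=y_i+\varepsilon_i$, where $|y_i|\le1$ and $y_i$ is determined by the
subgraph and the treatments on $\cN(i,1)$. The errors are i.i.d.\
$\mathrm N(0,1/4)$ and independent of the treatments.

The balancing statistic of FWZ, which consists of the group means of $W$, $X$,
$AW$ and $AX$, is constant. So is the output of every \textit{GNN} within a
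group. Hence $\hat\pi_{iu}=\pi_{iu}=1/2$, we may take $B_i=1$, and $\hat\mu_u$ is
the group's mean outcome in arm $u$. Their Assumptions 1--5, 6(a,b) and 8 hold
with $\beta=0$, $\gamma_g(r)=\mathbf 1\{r<1\}$, $\eta_g=0$ and $v_g=n$. The product
in Assumption 7 is zero. Only $\liminf\sigma^2>0$ and the consistency of
$\hat\mu_u$ remain to be checked. Also,
\begin{equation}\label{dm}
\sqrt{Mn}\,\hat\tau=\frac2{\sqrt{Mn}}\sum_ie_iy_i+G,
\end{equation}
where $G\sim\mathrm N(0,1)$ is independent of the treatments.

\subsection{Failure Without Assumption D(a)}

Let $12$ divide $n$. Put half of the units of each group in disjoint triangles,
with $z_i=1$, and half in disjoint hexagons, with $z_i=-1$. This is the standard
pair of graphs that message passing cannot distinguish. Set $y_i=n^{-1/4}z_i$ and
$e_i=\omega_gz_i$, where $\omega_g$ is a fair sign.

Treatment has no effect, so D(b)(i) holds and $\tilde\tau=0$. We have
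$\mu_{iu}=y_i$ and $\|\hat\mu_u-\mu_u\|=O_p(n^{-1/4})$. The scores are
$\xi_i=2e_i\varepsilon_i$, so $\sigma=1$. Yet \eqref{dm} equals
\[
2n^{1/4}M^{-1/2}\sum_g\omega_g+G,
\]
which is unbounded in probability. Since $\sigma=\bar B=1$, this refutes the
printed theorem under either normalization.

\subsection{Failure Without Assumption D(b)}

This design uses the failure of the central limit theorem under pairwise
independence; see Janson (1988b). Let $n=4m$, with $m$ even and $M=o(m)$. In each
group draw signs $\chi_1,\dots,\chi_m$ as follows. With probability $1/m$ they all
equal one fair sign, and otherwise they are uniform subject to $\sum_k\chi_k=0$.
They are fair and exchangeable with $\E(\sum_k\chi_k)^2=m$, and hence pairwise
independent.

Split the group into $m$ blocks of four units, each with edges $\{1,2\}$ and
$\{3,4\}$. In block $k$ set $(e_1,e_2,e_3,e_4)=\omega_k(1,\chi_k,-1,-\chi_k)$,
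where the $\omega_k$ are further independent fair signs. Let $y_i=e_j$, where $j$
is the neighbor of $i$.

The blocks are pairwise independent, so D(a) holds. We have $e_iy_i=\chi_k$ on
block $k$, which gives $\mu_{iu}=0$, $\tilde\tau=0$,
$\|\hat\mu_u\|=O_p(n^{-1/2})$ and $\sigma^2=64m/n+1=17$. With probability at
least $1-M/m$, the sum in \eqref{dm} vanishes. Thus
$\sigma^{-1}\sqrt{Mn}\,\hat\tau\stackrel{d}{\to}\mathrm N(0,1/17)$.

\section{Conclusion}

This paper proves asymptotic normality of the \textit{GME-GNN} estimator from one
bilinear identity, one fourth-moment bound and Lyapunov's theorem. The number and
size of the groups may grow at any relative rate, and no network central limit
theorem is needed. The original hypotheses must be supplemented by a restriction
on within-group dependence, and neither part of the one used here can be deleted.
The separate result of FWZ on variance estimation is not considered.

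\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the
generalized Mundlak estimator. \emph{Review of Economic Studies} 91, 2545--2571.
\item Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.
\item Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and
applications to moment inequalities. \emph{Stochastic Processes and their
Applications} 84, 313--342.
\item Farrell, M. H. (2015). Robust inference on average treatment effects with
possibly more covariates than observations. \emph{Journal of Econometrics} 189, 1--23.
\item Fu, L., Wang, R. and Zhang, Z. (2026). Graph neural networks for
generalized Mundlak estimator under network confounding. arXiv:2605.29238.
\item Hansen, B. E. and Lee, S. (2019). Asymptotic theory for clustered samples.
\emph{Journal of Econometrics} 210, 268--290.
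\item Janson, S. (1988a). Normal convergence by higher semiinvariants with
applications to sums of dependent random variables and random graphs.
\emph{Annals of Probability} 16, 305--312.
\item Janson, S. (1988b). Some pairwise independent sequences for which the
central limit theorem fails. \emph{Stochastics} 23, 439--448.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network
dependent random variables. \emph{Journal of Econometrics} 222, 882--908.
\item Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal
inference under network confounding. arXiv:2211.07823.
\item Liu, L. (2026). Identification and estimation of treatment effects from
network data with confounded social links. arXiv:2610.14527.
\item Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan,
G. and Grohe, M. (2019). Weisfeiler and Leman go neural: higher-order graph
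neural networks. \emph{Proceedings of AAAI} 33, 4602--4609.
\item Mundlak, Y. (1978). On the pooling of time series and cross section data.
\emph{Econometrica} 46, 69--85.
\item Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment:
performance of double-robust estimators when ``inverse probability'' weights are
highly variable. \emph{Statistical Science} 22, 544--559.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust
inference via calibration. arXiv:2411.02771.
\item Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network data with
graph neural network. arXiv:2608.13274.
\end{list}

\end{document}
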